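# List Decoding of Variable Partitions in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy gradient estimator can be decomposed when the advantage function is close to a sum of functions of disjoint sets of action variables. Known algorithms for learning such a partition either need the fraction of corrupted values to vanish with the dimension, or measure error in a norm that outliers can dominate. We show that partitions can be learned when nearly all values are corrupted adversarially.

Let $F$ be a function of $n$ independent variables, given by queries. If $F$ has correlation $\gamma\le 1/2$ with a direct sum over an unknown bipartition, we find a bipartition with correlation $\gamma^{O(1)}$ in time $\exp(\mathrm{poly}(\log n,1/\gamma))$. Correlation may be the advantage over random guessing in any finite Abelian group, or a Gaussian similarity over the reals. If the direct sum has $k$ parts and no cut through a part is even weakly separable, the partition itself appears in a list of size $\exp(k\cdot\mathrm{poly}(\log n,1/\gamma))$. These two guarantees are informative when each variable takes more than $\gamma^{-O(1)}$ values, as continuous actions do. For every alphabet, we also approximate the least Hamming error of a bipartition within a constant factor, up to an additive $\varepsilon$, in quasi-polynomial time.

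## 1 Introduction

Policy gradient methods suffer from high variance when the action has many coordinates. One remedy treats groups of coordinates separately [WRD+18, LW18]. It is justified when the advantage function is a direct sum over the groups. The manuscript [Ano19] proposed to learn the groups from queries, with no structural assumption, using the dependence score

$$D_F=F(X,Y)-F(X',Y)-F(X,Y')+F(X',Y').$$

It gave a factor-$O(kn^2)$ algorithm based on pairwise scores, and a bipartitioning algorithm for the 2-norm based on submodular minimization. Bogdanov and Wang [BW20] present these algorithms over Abelian groups, including the first one under Hamming error. They leave open whether a factor of this size is necessary.

Neither algorithm addresses a function that decomposes on only part of its domain. Two robots, for instance, may act independently except when they touch. The 2-norm can be dominated by the exceptional inputs. The Hamming guarantee is vacuous once they form a $1/n^2$ fraction of the domain. We ask whether the partition can be found when the direct sum explains only 1% of the values and an adversary chooses the rest.

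This is a list decoding problem, since $F$ may agree with many direct sums over unrelated partitions. For linear functions such a problem is solved by the Goldreich–Levin theorem [GL89]. Here the summands are arbitrary functions, so they cannot be learned first. The partition also has to be found exactly, because one misplaced variable can destroy all correlation.

Table 1: Comparison of algorithms for bipartitions. Here $\delta$ is the optimal error.

| Algorithm | Error measure | Guarantee | Time |
|---|---|---|---|
| Pairwise [Ano19, BW20] | Hamming, $p$-norm | error $O(n^2)(\delta+\varepsilon)$ | polynomial |
| Submodular [Ano19, BW20] | 2-norm | error $\sqrt{\delta^2+\varepsilon}$ | polynomial |
| Corollary 2 | Hamming, Gaussian | correlation $\gamma^{O(1)}$ from $\gamma$ | $e^{\mathrm{poly}(\log n,1/\gamma)}$ |
| Corollary 4 | Hamming, Gaussian | error $O(\delta+\varepsilon)$ | $e^{\mathrm{poly}(\log n)}\mathrm{poly}(1/\varepsilon)$ |

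This paper makes four contributions.

1. We prove a list decoding theorem for variable partitions, **Theorem 1**. The loss in correlation does not depend on the dimension, the alphabet or the group.
2. We learn bipartitions agnostically at every noise rate, with polynomial loss in correlation (**Corollary 2**).
3. We list-recover a $k$-partition exactly from a $\gamma$-correlated function, provided that no cut through a part is weakly separable (**Corollary 3**).
4. For bipartitions under Hamming error, we replace the factor $O(n^2)$ by a constant, at the price of quasi-polynomial time (**Corollary 4**).

**Related works.** Tests for a given partition were analyzed in [DDG+17, DG19], and testers for exact partitionability in [BW20, BP20]. Bouland, Giurgică-Tiron and Wright [BGW24] locate an exact product cut of a quantum state. Simidzija et al. [SKZ+26] give heuristics for finding cuts of large purity. Purity is also our objective, but we have queries to amplitudes instead of copies of a state. Agnostic learning of product states [BBK+25, BHN26] concerns a known partition. When each state of the environment specifies an explicit interaction graph, our problem resembles hedge connectivity, which is solved by random contraction [GKP17]. In our setting no graph is given. We know of no earlier subexponential algorithm for an unknown partition at small constant correlation.

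Several ingredients are borrowed. Conditioning on a few variables or measurements comes from correlation rounding and de Finetti arguments [RT12, BH13]. Bounding the total disagreement of two predictors by a divergence is the principle behind merging of opinions [BD62]. We also use truncation to large eigenvalues as in [BBK+25, BHN26], hyperplane hashing [Cha02], and multiplicative weights [FS97].

## 2 Formulation of Decomposition under Corruption

### 2.1 Preliminaries

Let $F(s,x)$ take values in an Abelian group $\mathbb G$. The state $s$ is random, and the coordinates of the action $x=(x_1,\dots,x_n)$ are independent given $s$. The state may be absent. An algorithm may sample states, sample actions for a given state, and query $F$. These operations and real arithmetic have unit cost.

We measure agreement by a *similarity* $\kappa(u)=\mathbb E_\chi\,\chi(u)$. Here $\chi$ is a random homomorphism from $\mathbb G$ to the unit circle that we can sample and evaluate, and its law is invariant under conjugation. There are three main examples.

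- If $\mathbb G$ is finite and $\chi$ is uniform, then $\mathbb E\,\kappa(Z)=\Pr[Z=0]$.
- If $\chi$ is uniform among the nontrivial characters, then $\mathbb E\,\kappa(Z)=\frac{\Pr[Z=0]-1/|\mathbb G|}{1-1/|\mathbb G|}$. This is the advantage over random guessing.
- If $\mathbb G=\mathbb R$ and $\chi$ has a Gaussian frequency, then $\kappa(u)=e^{-u^2/2\tau^2}$.

For a nonempty proper set $C\subset[n]$, define

$$\mathrm{fit}_F(C)=\sup_{A,B}\mathbb E\,\kappa\big(F(s,x)-A(s,x_C)-B(s,x_{\overline C})\big),\qquad \mathrm{sep}_F(C)=\mathbb E\,\kappa(D_F).$$

In $D_F$ the four queries share one state. The samples $X,X'$ of $x_C$ and $Y,Y'$ of $x_{\overline C}$ are independent given that state.

### 2.2 Estimating the Quality of a Bipartition

The *purity* of a function $f$ with values on the unit circle is

$$\mathrm{pur}_f(C)=\mathbb E\,f(X,Y)\overline{f(X',Y)f(X,Y')}f(X',Y').$$

It is the sum of the fourth powers of the singular values of the kernel $f(X,Y)$. The score $\mathrm{sep}_F(C)$ is the average of $\mathrm{pur}_f(C)$ over $f=\chi(F(s,\cdot))$. Hence

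$$\mathrm{fit}_F(C)^4\le \mathrm{sep}_F(C)\le \mathrm{fit}_F(C).\tag{1}$$

The left inequality follows from Jensen's inequality, since correlation with a product is at most the top singular value. For the right one, take $A=F(s,X,Y')-F(s,X',Y')$ and $B=F(s,X',Y)$ for random $X',Y'$, as in [DDG+17, Ano19]. So a candidate set can be evaluated by sampling, and it comes with explicit summands.

## 3 Variable Partitioning via List Decoding

Throughout, $0<\gamma\le1/2$.

**Theorem 1.** *There are an absolute constant $c$ and a randomized algorithm that, given $\gamma$ and access to $F$, runs in time $\exp(\mathrm{poly}(\log n,1/\gamma))$ and outputs a list of nonempty proper subsets of $[n]$ with the following property. Let $(S,\overline S)$ be any bipartition, and let $G=A(s,x_S)+B(s,x_{\overline S})$ satisfy $\mathbb E\,\kappa(F-G)\ge\gamma$. Then with probability at least $0.99$ the list contains a set $C$, contained in $S$ or in $\overline S$, with*

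$$\mathrm{sep}_F(C)\ge\gamma^c\quad\text{and}\quad \mathrm{sep}_G(C)\ge\gamma^c.$$

The proof is in Section 4. We first derive the consequences. Each holds with probability at least $0.9$.

**Corollary 2 (Agnostic learning).** *If $\mathrm{fit}_F(S)\ge\gamma$ for some $S$, then a set $C$ with $\mathrm{fit}_F(C)\ge\gamma^{O(1)}$ can be found in time $\exp(\mathrm{poly}(\log n,1/\gamma))$.*

*Proof.* Apply Theorem 1 with $\gamma/2$. Estimate $\mathrm{sep}_F$ on the list to within $(\gamma/2)^c/4$, return the best set, and use (1). ∎

For example, suppose a real function is within $\tau$ of a direct sum on a $\gamma$ fraction of inputs and is arbitrary elsewhere. With the Gaussian similarity, we find a direct sum that is within $O(\tau\sqrt{\log(1/\gamma)})$ of it on a $\gamma^{O(1)}$ fraction.

**Corollary 3 (Exact recovery).** *Let $G=\sum_{j=1}^kG_j(s,x_{S_j})$ for a partition $S_1,\dots,S_k$, and suppose $\mathrm{sep}_G(C)<\gamma^c$ whenever $C$ is not a union of parts. Given $k$, $\gamma$ and any $F$ with $\mathbb E\,\kappa(F-G)\ge\gamma$, a list that contains the partition can be computed in time $\exp(k\cdot\mathrm{poly}(\log n,1/\gamma))$.*

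*Proof.* Let $M$ be a union of at least two parts. Treat the variables outside $M$ as part of the state. This does not change $\mathrm{sep}_G(C)$ for $C\subset M$, because $G$ splits along $M$. Theorem 1 now lists a nonempty proper subset of $M$ that must be a union of parts. Start from $[n]$ and perform $k-1$ splits, branching over the block to split and the listed sets. Repeat each call $O(\log k)$ times. ∎

The hypothesis concerns only $G$. It holds, for instance, for $G=\sum_{ij\in E}x_ix_j$ with uniform $x\in\mathbb Z_p^n$, a prime $p>\gamma^{-c}$, and the advantage similarity. The parts are then the components of the graph $E$.

A variable with only $d$ values has $\mathrm{sep}(\{i\})\ge1/d$. Corollaries 2 and 3 are therefore informative only for large alphabets. The next corollary has no such restriction.

**Corollary 4 (Constant factor).** *Let $\delta=\min_S(1-\mathrm{fit}_F(S))$. A set $C$ with $1-\mathrm{fit}_F(C)=O(\delta+\varepsilon)$ can be found in time $\exp(\mathrm{poly}(\log n))\cdot\mathrm{poly}(1/\varepsilon)$.*

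*Proof.* We may assume $\delta'=\delta+\varepsilon\le1/4$. Let $r$ be a power of two in $[1/(4\delta'),1/(2\delta')]$. Evaluate $F$ on $r$ independent state–action pairs. This gives a function into $\mathbb G^r$ whose $i$-th variable is the tuple of $i$-th coordinates.

Under the product similarity, this function has correlation at least $(1-\delta')^r\ge1/2$ with a direct sum. Its score at $C$ is $\mathrm{sep}_F(C)^r$. So Theorem 1 lists a set with $1-\mathrm{sep}_F(C)\le c/r=O(\delta')$. Try all powers of two $r\le1/\varepsilon$, estimate the scores to within $\varepsilon$, and use (1). ∎

## 4 Variable Bi-partitioning via Entropy Growth

Fix $G$ and $S$ as in Theorem 1, and call $S$ and $\overline S$ the *sides*. Let $q=2^m$ be the least power of two above $\gamma^{-c_0}$, for a large absolute constant $c_0$.

The algorithm maintains a partition of the variables into *blocks*, each meant to lie on one side. A *pointer* for a block is a probability distribution on the other blocks. Its *leak* is the probability that it gives to the opposite side.

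**Theorem 5.** *There is a randomized procedure that takes a partition into blocks and $\beta\in(0,1)$, and runs in time $\exp(\mathrm{poly}(q,\log n,1/\beta))$. Suppose that every block $C$ lies on one side and has $\min(\mathrm{sep}_F(C),\mathrm{sep}_G(C))\le1/q$. Then, with probability at least $\exp(-\mathrm{poly}(q,\log n,1/\beta))$, the procedure returns a pointer of leak at most $\beta$ for every block.*

The theorem is proved in Appendix A. We can afford only $\beta=1/\mathrm{polylog}(n)$ and polylogarithmically many calls. Merging blocks along sampled pointers could make about $\beta n$ mistakes. Algorithm 1 instead gives each block a distribution concentrated on its own side, and merges two blocks only when their distributions overlap.

> **Algorithm 1** Bi-partitioning via entropy growth
>
> 1. Let $r_0=\lfloor8\ln n\rfloor+1$ and $\beta=1/(4r_0)$.
> 2. Start with singleton blocks. Let $\nu_{\{i\}}$ be the point mass at $i$.
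> 3. **for** $r_0$ rounds, while at least two blocks remain, **do**
> 4. &emsp;Add every block to the list.
> 5. &emsp;Compute pointers $p_C$ by Theorem 5. Stop if one is missing.
> 6. &emsp;Simultaneously replace each $\nu_C$ by $\frac12\nu_C+\frac12\sum_{C'}p_C(C')\nu_{C'}$.
> 7. &emsp;While two blocks have $\mathrm{TV}(\nu_C,\nu_{C'})<1/2$, merge them and keep either distribution.
> 8. **end for**

*Proof of Theorem 1.* Suppose that the hypothesis and the conclusion of Theorem 5 hold in each of the first $r$ rounds. We claim that afterwards:

- every block lies on one side;
- every $\nu_C$ has mass at most $r\beta$ on the side opposite to $C$;
- every $\nu_C$ has entropy at least $r/8$.

Line 6 increases the largest mass on the opposite side by at most $\beta$. Since $r\beta\le1/4$, distributions of blocks on different sides are at distance at least $1/2$. Thus line 7 never merges across the sides.

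At the start of a round, distinct blocks have $\mathrm{TV}(\nu_C,\nu_{C'})\ge1/2$. Pinsker's inequality, applied to each of the two distributions against their midpoint, gives

$$H\Big(\frac{\nu_C+\nu_{C'}}2\Big)\ge\frac{H(\nu_C)+H(\nu_{C'})}2+\frac18 .$$

The new $\nu_C$ is an average of such midpoints, and entropy is concave. This proves the claim.

Entropy is at most $\ln n<r_0/8$, so the hypothesis of Theorem 5 must fail in some round. In the first such round, line 4 lists a one-sided block with both scores above $1/q\ge\gamma^{c_0+1}$. All earlier calls succeed with probability $\exp(-\mathrm{poly}(\log n,1/\gamma))$. Repeat Algorithm 1 correspondingly many times and take the union of the lists. ∎

## 5 Pointers via Local Measurements

Sampling $q$ values for each block reduces Theorem 5 to a finite problem. We now call the blocks *vertices*. Let $V=S\sqcup\overline S$ with $|V|\le n$ and at least two vertices on each side. Let $f,g$ map $[q]^V$ to the unit circle and satisfy

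$$g(x)=g_S(x_S)\,g_{\overline S}(x_{\overline S}),\qquad|\mathbb E\,\overline gf|\ge\gamma$$

under the uniform distribution. A vertex $i$ is *rich* if $\min(\mathrm{pur}_f(i),\mathrm{pur}_g(i))\le q^{-1/2}$. A quantity is *small* if it is at most $\mathrm{poly}(q,\log n,1/\beta)$.

**Proposition 6.** *There is an absolute constant $c_1$ such that the following holds when $q=2^m\ge\gamma^{-c_1}$. Algorithm 2 queries only $f$, runs in time $e^{\mathrm{small}}$, and returns pointers for some vertices. For every distribution $\pi$ on $V$, with probability at least $e^{-\mathrm{small}}$:*

1. *the returned pointers satisfy $\sum_i\pi_i\,\mathrm{leak}(i)\le\beta$;*
2. *the rich vertices without a pointer have $\pi$-mass at most $\beta$.*

To *guess* an object means to choose its description uniformly at random. A description of small length is guessed correctly with probability $e^{-\mathrm{small}}$. The correct guesses may depend on $g$, $S$ and $\pi$. To *assign* a vertex to a side means to point it to another vertex known to be on that side.

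> **Algorithm 2** Pointers via local measurements
>
> 1. Guess two vertices on each side. Guess small sets $T,U,I,X,Y$ and the sides of their elements.
> 2. Assign these vertices, and those decided by the splitting test (Claim 7).
> 3. Draw a small number of labelled samples from the law $P$ of Appendix B.2.
> 4. **for** each remaining vertex $i$ **do**
> 5. &emsp;Estimate the measure $\psi_i$ of Appendix C. If its mass is at least the threshold $\alpha$ in (7), normalize it and use it as the pointer.
> 6. &emsp;Otherwise estimate the two votes of Appendix D, using guesses shared by all vertices. If a vote exceeds $19K$, with $K$ as in Claim 10, assign $i$ to that side.
> 7. **end for**

**Remarks on Algorithm 2.** We regard $f$ as a unit vector, fix most coordinates, and simulate a measurement of the few coordinates in $T$. With probability $\mathrm{poly}(\gamma)$, the outcome makes $f$ look like $g$ at almost every other vertex. We hash the local behaviour at $i$ into a label $\ell_i$. For $g$, this label depends only on the side of $i$.

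The measure $\psi_i$ records which other variables carry information about $\ell_i$. Conditioning on the labels of $I$ makes its leak tiny, but may also erase most of its mass. In that case the information about $\ell_i$ sits in locations shared by all vertices. We guess the sides of a sample of those locations and let them vote. The label of a rich vertex carries $\Omega(\log q)$ nats, while the wrong side can collect only $O(\log(1/\gamma))$. This comparison is why $q=\mathrm{poly}(1/\gamma)$ suffices.

The full proof is in Appendices B–E.

## 6 Conclusion

A hidden bipartition can be learned from arbitrarily small constant correlation, with a polynomial loss that is independent of the dimension. The result is theoretical: the exponents are large, and we report no experiments. Two questions remain open. One is whether polynomial time suffices for fixed $\gamma$. The other is whether Corollary 2 extends to $k$ parts without the hypothesis of Corollary 3.

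## A Proof of Theorem 5

We assume Proposition 6. Each side contains at least two blocks, since a whole side has $\mathrm{sep}_G=1$ and, by (1), $\mathrm{sep}_F\ge\gamma^4>1/q$.

**One trial.** Sample $s$, $\chi$ and independent actions $x^1,\dots,x^q$. For $a\in[q]^V$, let $x(a)$ agree with $x^{a_C}$ on each block $C$. Put $f(a)=\chi(F(s,x(a)))$, and define $g$ from $G$ in the same way. Run Algorithm 2 on $f$ with parameters $\gamma/2$ and $\beta/4$.

Each $x(a)$ is distributed as an action. Therefore $|\mathbb E_a\,\overline gf|\ge\gamma/2$ with probability at least $\gamma/2$.

Next we show that

$$\mathbb E\,\mathrm{pur}_f(C)\le\mathrm{sep}_F(C)+2/q.$$

In the definition of purity, the two indices drawn for $C$ coincide with probability $1/q$. Otherwise they select independent values $X,X'$. Put $\varphi(Y)=\chi(F(s,X,Y)-F(s,X',Y))$. The contribution is then $\mathbb E\,\varphi(Y)\overline{\varphi(Y')}$, where $Y'$ retains each block of $Y$ independently with probability $1/q$ and resamples the rest. In the orthogonal decomposition $\varphi=\sum_M\varphi_M$ over sets of blocks [ES81], this equals

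$$\sum_Mq^{-|M|}\|\varphi_M\|^2\le|\mathbb E\varphi|^2+1/q.$$

The average of $|\mathbb E\varphi|^2$ is $\mathrm{sep}_F(C)$, as required. The same bound holds for $g$ and $G$.

Fix $\pi$. The sum $\sum_C\pi_C\min(\mathrm{pur}_f(C),\mathrm{pur}_g(C))$ has expectation at most $3/q$. So with probability at least $\gamma/4$, it is at most $12/(\gamma q)$ and the correlation is at least $\gamma/2$. Then the rich blocks have $\pi$-mass at least $1-12/(\gamma\sqrt q)\ge3/4$.

Give a block payoff $1-\mathrm{leak}/\beta$ if it receives a pointer, and $0$ otherwise. Payoffs lie in $[-1/\beta,1]$. By Proposition 6, for every $\pi$ the $\pi$-average payoff is at least $1/4$ with probability $e^{-\mathrm{small}}$.

**All blocks at once.** Perform $\lfloor64\ln n/\beta^2\rfloor+1$ independent trials, and give each block the average of the pointers it received.

For the analysis, weight a block by $\exp(-\frac{\beta^2}8\cdot\text{its total payoff so far})$, and let $\pi$ be proportional to the weights. With probability $e^{-\mathrm{small}}$, every trial has average payoff at least $1/4$ for its current $\pi$. By $e^{-x}\le1-x+x^2$ for $|x|\le1$, each trial then multiplies the total weight by at most $1-\beta^2/64$. The final total weight is below 1, so every block has positive total payoff. Hence every block received a pointer, and its average leak is below $\beta$. ∎

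## B Construction of the Labels

Logarithms are natural, and $\|\cdot\|_2$ on matrices is the Frobenius norm. Write $\mathrm{BC}(P,Q)=\sum\sqrt{PQ}$. We use the chain rule for KL divergence and the following standard facts.

- $\mathrm{TV}^2\le\mathrm{KL}/2$, $\;\|P-Q\|_1^2\le8(1-\mathrm{BC})$, and $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}$.
- Taking marginals cannot decrease BC.
- $\mathbb E_R\varphi\le\mathrm{KL}(R\|P)+\ln\mathbb E_Pe^\varphi$.
- The divergence from a product measure is at least the sum of the divergences of the marginals.

If $z$ fixes the coordinates outside a set $W$, then $f_z\in(\mathbb C^q)^{\otimes W}$ denotes the restriction of $f$, scaled to unit length. Thus $\langle g,f\rangle:=\mathbb E\,\overline gf=\mathbb E_z\langle g_z,f_z\rangle$. An operator acts as the identity on coordinates that are not mentioned.

### B.1 The Splitting Test

For disjoint $X,Y\subseteq V$, let $z$ fix all other coordinates. View $f_z$ as a matrix $M_z$ with rows indexed by $[q]^X$ and columns by $[q]^Y$. Put

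$$\Phi(X,Y)=\mathbb E_z\|M_zM_z^*\|_2^2\in[0,1],\qquad\varepsilon_0=\gamma^4/128.$$

For $i\notin X\cup Y$, the *splitting test* estimates $\Phi(X,Y)-\Phi(X,Y\cup i)$ to within $\varepsilon_0/2$. It assigns $i$ to $S$ if the estimate exceeds $3\varepsilon_0/2$. It treats $\overline S$ symmetrically, using $\Phi(X\cup i,Y)$. Vertices outside $X\cup Y$ that remain unassigned are *undecided*.

**Claim 7.** *For every $W\subseteq V$ there are $X\subseteq S$ and $Y\subseteq\overline S$, with $W\subseteq X\cup Y$ and $|X\cup Y|\le|W|+1/\varepsilon_0$, such that the test makes no wrong assignment. Moreover, for every undecided $i$ there is an orthogonal projector $\Pi$ on coordinate $i$ with $|\langle g,\Pi f\rangle|\ge\gamma/2$. It has rank at most $8/\gamma^2$ and is a function of the coordinates outside $X\cup Y\cup i$.*

*Proof.* Start with $X=W\cap S$ and $Y=W\cap\overline S$. While adding some vertex to the set on its own side decreases $\Phi$ by more than $\varepsilon_0$, add it. This stops within $1/\varepsilon_0$ steps, after which the test cannot err.

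Let $i\in S$ be undecided; the other case is symmetric. Fix $z$ outside $X\cup Y\cup i$. Let $M_a$ be the matrix for $x_i=a$, let $N_a=M_aM_a^*$, and let $\overline N=\mathbb E_aN_a$. Then

$$\mathbb E_{z,a}\|N_a-\overline N\|_2^2=\Phi(X,Y)-\Phi(X,Y\cup i)\le2\varepsilon_0.$$

Write $g_z=g'\otimes g''$ with unit vectors $g'$ on $X\cup i$ and $g''$ on $Y$. Contracting $f_z$ with $g''$ gives a vector $\eta$ on $X\cup i$. Its slices are $\eta_a/\sqrt q$, where $\eta_a=M_a\overline{g''}$. In particular $\eta_a\eta_a^*\preceq N_a$.

Let $\Pi_X$ project onto the eigenvectors of $\overline N$ with eigenvalue at least $\gamma^2/8$. Its rank is at most $8/\gamma^2$, since $\mathrm{Tr}\,\overline N=1$. We have

$$\mathbb E_z\|(1-\Pi_X)\eta\|^2\le\gamma^2/8+\mathbb E\|N_a-\overline N\|_2\le\gamma^2/4.$$

As a matrix between $X$ and $i$, the vector $\Pi_X\eta$ has rank at most $8/\gamma^2$. So it is fixed by a projector $\Pi$ of that rank on coordinate $i$. Hence

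$$|\langle g_z,(1-\Pi)f_z\rangle|\le\|(1-\Pi)\eta\|\le\|(1-\Pi_X)\eta\|.$$

Averaging over $z$ gives $|\langle g,(1-\Pi)f\rangle|\le\gamma/2$. ∎

### B.2 Measurements and Labels

For $a,b\in[q]$ and a fourth root of unity $\omega$, define

$$E_{a,b,\omega}=\frac{(e_a+\omega e_b)(e_a+\omega e_b)^*}{16q}+\frac{\mathrm{Id}}{8q^2}.$$

These $4q^2$ positive matrices sum to the identity. A *density matrix* $\rho$ is a positive semidefinite matrix of trace 1. It defines a distribution $\mathrm{law}(\rho)$ with probabilities $\mathrm{Tr}(E_{a,b,\omega}\rho)$. Since $\sum_\omega\overline\omega\,\mathrm{Tr}(E_{a,b,\omega}\rho)=\rho_{ab}/(4q)$,

$$\|\rho-\sigma\|_2\le4q\,\|\mathrm{law}(\rho)-\mathrm{law}(\sigma)\|_1.\tag{2}$$

Let $T$ and $U$ be disjoint sets of *measured* and *hidden* vertices, and let $W=T\cup U$. Draw $z\in[q]^{V\setminus W}$ uniformly. Then draw an outcome $o=(o_v)_{v\in T}$ with probability $\langle f_z,E_of_z\rangle$, where $E_o=\bigotimes_{v\in T}E_{o_v}$. Call the resulting law $P$.

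For $i\notin W$, define a density matrix $\rho_i=\rho_i(z_{-i},o)$ by requiring, for every operator $A$ on coordinate $i$,

$$\mathrm{Tr}(A\rho_i)=\frac{\langle f_{z_{-i}},(E_o\otimes A)f_{z_{-i}}\rangle}{\langle f_{z_{-i}},E_of_{z_{-i}}\rangle}.$$

It can be computed from $q^{|W|+1}$ queries. Three facts follow from the definitions.

- Adding $i$ to $U$ replaces $P$ by its marginal $P^{-i}$ on $(z_{-i},o)$.
- Adding $i$ to $T$ appends to $P^{-i}$ an outcome drawn from $\mathrm{law}(\rho_i)$.
- $\|\mathbb E_P\rho_i\|_2^2=\mathrm{pur}_f(i)$.

Write $\rho_v^{-i}$ for the matrix of $v$ after $i$ is added to $U$. Define $Q$, $Q^{-i}$ and $\sigma_i$ in the same way from $g$.

Let $\Gamma=(\Gamma_1,\dots,\Gamma_m)$ be independent standard Gaussians in the real space of Hermitian $q\times q$ matrices. The hash $h(\rho)=(\mathrm{sign}\,\mathrm{Tr}\,\Gamma_r\rho)_{r\le m}$ takes $q$ values. Each sign separates two matrices with probability equal to their angle as a fraction of a straight angle. Density matrices have norm at least $q^{-1/2}$, so

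$$\Pr_\Gamma[h(\rho)\ne h(\sigma)]\le m\sqrt q\,\|\rho-\sigma\|_2.\tag{3}$$

Extend $P$ by drawing $\Gamma$ independently and giving each vertex a *label*. For $v\notin W$, toss an independent fair coin. On heads set $\ell_v=h(\rho_v)$, and on tails choose $\ell_v$ uniformly. For $v\in W$ choose $\ell_v$ uniformly. Extend $Q$ likewise, using $\sigma_v$. We will use two properties repeatedly.

**Positivity.** Given $\Gamma$, $z$, $o$ and the other labels, each value of a label has probability at least $1/(2q)$.

**Independence.** Under $Q$ and given $\Gamma$, the coordinates, outcomes and labels on $S$ are independent of those on $\overline S$. This holds because $g_z$ and $E_o$ are tensor products across the sides.

Define the events

$$\mathcal E=\{P(z,o)\le256\gamma^{-2}Q(z,o)\},\qquad\mathcal A_i=\{\|\rho_i\|_2\ge\gamma^3/48\},$$

and the errors

$$\begin{aligned}
e_1(i)&=\mathrm{KL}(P_{z,o}\|P^{-i}\otimes\mathrm{unif})+\mathrm{KL}(Q_{z,o}\|Q^{-i}\otimes\mathrm{unif}),\\
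e_2(i)&=\mathbb E_P\big[1_{\mathcal E}\big(\|\rho_i-\sigma_i\|_2+1[h(\rho_i)\ne h(\sigma_i)]\big)\big],\\
e_3(v,i)&=P[h(\rho_v)\ne h(\rho_v^{-i})].
\end{aligned}$$

An error is defined to be zero if one of its arguments is in $W$, or if $v=i$.

**Claim 8.** *For every $\pi$ and $\xi\in(0,1)$ there are random sets $T,U$ of size $\mathrm{poly}(q/\xi)$ such that each of the three errors has expectation at most $\xi$ for independent $i,v\sim\pi$.*

*Proof.* Choose $t_1<N_1$ and $t_2<N_2$ uniformly among the nonnegative integers. Let $T$ consist of $t_1$ independent draws from $\pi$. Let $U$ consist of $t_2$ further draws, omitting those in $T$.

Let $\mathsf h(t_1,t_2)$ be the expected value of $H_P(o\mid z)$. It lies in $[0,t_1\ln(4q^2)]$. Its increment in $t_2$ is the expected mutual information $\mathrm I_P(o;z_i\mid z_{-i})$, which is the first term of $e_1(i)$. By telescoping, that term has expectation at most

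$$\varepsilon_1=N_1\ln(4q^2)/N_2.$$

The same holds for $Q$.

Now repeat the argument with one more measured draw $v$. For distinct $i,v\notin W$,

$$\mathrm I(o,o_v;z_i\mid z_{-i,-v})\ge\mathbb E_P\,\mathrm{KL}\big(\mathrm{law}(\rho_v)\,\|\,\mathrm{law}(\rho_v^{-i})\big).$$

By Pinsker's inequality, (2) and (3), we get $\mathbb E\,e_3\le\mathrm{poly}(q)\sqrt{\varepsilon_1}$.

Let $\mathsf b(t_1,t_2)\in[0,1]$ be the expected value of $\mathrm{BC}(P_{z,o},Q_{z,o})$. Measuring a hidden vertex cannot increase BC. Therefore

$$\mathsf b(t_1,t_2+1)-\mathsf b(t_1+1,t_2)\ge\mathbb E\Big[1_{i\notin W}\sum_{z_{-i},o}\sqrt{P^{-i}Q^{-i}}\,\big(1-\mathrm{BC}(\mathrm{law}(\rho_i),\mathrm{law}(\sigma_i))\big)\Big].$$

The left side telescopes along each line on which $t_1+t_2$ is constant. So its average is at most $\varepsilon_2=1/N_1+1/N_2$.

On $\mathcal E$ we have $P\le16\gamma^{-1}\sqrt{PQ}$, and always $\sum_{z_i}\sqrt{PQ}\le\sqrt{P^{-i}Q^{-i}}$. By (2) and Cauchy–Schwarz, the expectation of $\mathbb E_P[1_{\mathcal E}\|\rho_i-\sigma_i\|_2]$ is at most $64q\gamma^{-1}\sqrt{8\varepsilon_2}$. With (3), this gives $\mathbb E\,e_2\le\mathrm{poly}(q)\sqrt{\varepsilon_2}$.

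Choose $N_1$, and then $N_2$, as sufficiently large polynomials in $q/\xi$. ∎

### B.3 Properties of the Labels

**Claim 9.** *We have $P(\mathcal E)\ge\gamma^2/2$. Suppose that $X,Y$ are obtained from $W$ by Claim 7, that $i$ is undecided, and that $e_1(i)\le\gamma^2/512$. Then*

$$P(\mathcal E\cap\mathcal A_i)\ge\gamma^2/64.\tag{4}$$

*Proof.* Insert $\sum_oE_o=\mathrm{Id}$ into $\langle g,f\rangle$ and apply Cauchy–Schwarz. This gives $\sum_{z,o}\sqrt{PQ}\ge\gamma$. The terms outside $\mathcal E$ contribute at most $\gamma/16$. Any event $\mathcal F$ satisfies $\sum_{\mathcal F}\sqrt{PQ}\le\sqrt{P(\mathcal F)}$, so the first assertion follows.

The projector $\Pi$ of Claim 7 is a function of $z_{-i}$ and commutes with $E_o$. The same argument gives

$$\gamma/2\le\sum_{z_{-i},o}\sqrt{P^{-i}Q^{-i}}\,\sqrt{\mathrm{Tr}(\Pi\rho_i)}.$$

Outside $\mathcal A_i$ we have $\mathrm{Tr}(\Pi\rho_i)\le\sqrt8\,\gamma^{-1}\|\rho_i\|_2\le\gamma^2/16$. Hence $\sum_{\mathcal A_i}\sqrt{P^{-i}Q^{-i}}\ge\gamma/4$.

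Replacing $P^{-i}\otimes\mathrm{unif}$ and $Q^{-i}\otimes\mathrm{unif}$ by $P$ and $Q$ changes this sum by at most $\sqrt{2e_1(i)}\le\gamma/16$. Restricting to $\mathcal E$ loses at most another $\gamma/16$. Thus $\sum_{\mathcal E\cap\mathcal A_i}\sqrt{PQ}\ge\gamma/8$, which gives (4). ∎

Let $\mathcal B_i$ be the event that $\mathcal A_i$ holds and the coin of $i$ shows heads. Define $R=P(\cdot\mid\mathcal E)$. When (4) holds, define $R_i=P(\cdot\mid\mathcal E\cap\mathcal B_i)$. Pointwise,

$$R\le2\gamma^{-2}P,\qquad R_i\le128\gamma^{-2}P,\qquad R_i\le128\gamma^{-2}R.\tag{5}$$

**Claim 10.** *Let $K=1+\ln(2^{15}/\gamma^4)$, and let $R'$ be $R$ or $R_i$. For any set $I'$ of vertices, the laws of $(\Gamma,z,o,\ell_{I'})$ satisfy*

$$\mathrm{KL}(R'\|P)\le K,\qquad\mathrm{KL}(R'\|Q)\le K-1+128\gamma^{-2}\ln(2q)\sum_{v\in I'}e_2(v).$$

*Proof.* By (5), $\mathrm{KL}(R'\|P)\le\ln(128/\gamma^2)$. Also $\mathrm{KL}(R'\|Q)=\mathrm{KL}(R'\|P)+\mathbb E_{R'}\ln(P/Q)$. On $\mathcal E$, the pair $(z,o)$ contributes a factor of at most $256/\gamma^2$ to $P/Q$. A label $\ell_v$ contributes 1 if $h(\rho_v)=h(\sigma_v)$, and at most $2q$ otherwise. ∎

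**Claim 11.** *If $i$ is rich, (4) holds, $e_2(i)\le q^{-1/4}$, and $c_1$ is large enough, then $H_{R_i}(\ell_i\mid\Gamma)\ge40K$.*

*Proof.* Let $\overline\rho=\mathbb E_{R_i}\rho_i$. By (4) and the definition of $\mathcal E$,

$$\overline\rho\preceq64\gamma^{-2}\,\mathbb E_P\rho_i,\qquad\mathbb E_{R_i}\sigma_i\preceq2^{14}\gamma^{-4}\,\mathbb E_Q\sigma_i,\qquad\|\overline\rho-\mathbb E_{R_i}\sigma_i\|_2\le64\gamma^{-2}e_2(i).$$

Whichever of the two purities is at most $q^{-1/2}$, we obtain $\|\overline\rho\|_2\le2^{15}\gamma^{-4}q^{-1/4}$.

Let $\rho,\rho'$ be independent copies of $\rho_i$ under $R_i$. Both have norm at least $\gamma^3/48$. Their inner product is nonnegative and has mean $\|\overline\rho\|_2^2$. By Markov's inequality, their angle is below $60^\circ$ with probability at most $\gamma^{-O(1)}q^{-1/2}$. Otherwise their hashes agree with probability at most $(2/3)^m\le q^{-1/2}$.

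Under $R_i$, the seed $\Gamma$ is independent of $\rho_i$, and $\ell_i=h(\rho_i)$. Entropy is at least the negative logarithm of the collision probability. By Jensen's inequality,

$$H_{R_i}(\ell_i\mid\Gamma)\ge\tfrac12\ln q-O(\ln(1/\gamma)).$$

Since $K=O(\ln(1/\gamma))$ and $q\ge\gamma^{-c_1}$, the claim follows. ∎

## C Pointers from Correlations

Write $z$ as $N=m|V\setminus W|$ bits. Each bit belongs to a vertex, and hence to a side. We may assume $N>0$.

Let $H_N=\sum_{r\le N}1/r$. Choose $r\in[N]$ with probability $1/(rH_N)$, and let $J$ be a uniform set of $N-r$ bits. If the bits are revealed in uniformly random order, then for any $\varphi$,

$$\mathbb E\sum_{j}\varphi(\{\text{bits before }j\},j)=H_N\,\mathbb E_J\sum_{j\notin J}\varphi(J,j).\tag{6}$$

For a set $I$ of vertices, the *view* is $\mathcal V=(\Gamma,o,\ell_I,z_J)$. For $j\notin J$ and $i\notin I$, put

$$\mu_j=P(z_j=1\mid\mathcal V),\qquad\mu_j(i,y)=P(z_j=1\mid\mathcal V,\ell_i=y),\qquad w_{ij}=\max_y\,(\mu_j(i,y)-\mu_j)^2.$$

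Let $w_i$ be the sum of $w_{ij}$ over the bits $j\notin J$ that do not belong to $i$. Let $w_i^\times$ be the sum over those on the side opposite to $i$. Define a measure on $V\setminus\{i\}$ by

$$\psi_i(v)=\mathbb E_{R,J}\sum_{j\notin J,\ j\text{ a bit of }v}\frac{w_{ij}}{\max(1,w_i)}.$$

Its total mass is $|\psi_i|=\mathbb E_{R,J}\min(1,w_i)$. Its mass $\psi_i^\times$ on the opposite side is at most $\mathbb E_{R,J}\min(1,w_i^\times)$. Set $\psi_i^\times=0$ for $i\in I$.

We choose $I$ at random. Draw $v_1,\dots,v_t,v'_1,\dots,v'_t$ independently from $\pi$, and $r,r'$ uniformly from $\{0,\dots,t-1\}$. Let

$$I=(\{v_1,\dots,v_r\}\cap S)\cup(\{v'_1,\dots,v'_{r'}\}\cap\overline S).$$

**Claim 12.** *Draw $T,U$ as in Claim 8, with $256\gamma^{-2}\ln(2q)\,t\xi\le1$. Draw $I$ and $i\sim\pi$ independently. Then $\mathbb E\,\psi_i^\times=O(q^3Kt^{-1/5})$.*

*Proof.* We bound the contribution of $i\in S$; the other side is symmetric. Identify $i$ with $v_{r+1}$. Let $\mathcal V_r$ be the view for $r=0,\dots,t$. Conditional expectations below fix $T,U,J,r'$ and both sequences. Unconditional ones average over these choices and over $R$.

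Define

$$Z_r=\big(P(z_j=1\mid\mathcal V_r)-Q(z_j=1\mid\mathcal V_r)\big)_{j\notin J,\ j\text{ on }\overline S},\qquad\phi_r=\sqrt{1+\|Z_r\|^2}.$$

By Independence, the $Q$ term does not depend on $r$. Hence $Z_r$ is a martingale under $P$.

By Pinsker's inequality, the square of coordinate $j$ is at most the sum of the divergences of $R(z_j\mid\mathcal V_r)$ from $P(z_j\mid\mathcal V_r)$ and from $Q(z_j\mid\mathcal V_r)$. So (6), the chain rule and Claim 10 give

$$\mathbb E\,\phi_r^2\le1+2K.$$

Let $\tau_r$ be the total variation distance between the laws of the next label under $R$ and $P$, given $\mathcal V_r$. It is zero if no label is added. The chain rule gives $\sum_r\mathbb E\,\tau_r^2\le K/2$.

Put $\delta_r=\min(1,\mathbb E_P[\phi_{r+1}\mid\mathcal V_r]-\phi_r)$, which is nonnegative by convexity. By Positivity, each value of the next label has $R$-probability at least $1-2q\tau_r$ times its $P$-probability. Therefore

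$$\mathbb E_R[\phi_{r+1}\mid\mathcal V_r]\ge(1-2q\tau_r)(\phi_r+\delta_r)\ge\phi_r+\delta_r-4q\tau_r\phi_r.$$

Summing over $r$ and applying Cauchy–Schwarz,

$$\sum_{r<t}\mathbb E\,\delta_r\le\sqrt{1+2K}+4q\sqrt{t(1+2K)K/2}=O(qK\sqrt t).$$

The function $\phi(Z)=\sqrt{1+\|Z\|^2}$ is 1-Lipschitz and has Hessian at least $\phi^{-3}\mathrm{Id}$. So $\phi(Z+\Delta)$ exceeds the linear approximation at $Z$ by at least $\min(1,\|\Delta\|^2)/(16\phi(Z)^3)$.

Suppose that $v_{r+1}\in S$ is new, and let $\Delta_y$ be the increment of $Z_r$ when its label is $y$. Then $w^\times_{v_{r+1}}\le\sum_y\|\Delta_y\|^2\le q\max_y\|\Delta_y\|^2$. By Positivity and the martingale property,

$$\min(1,w^\times_{v_{r+1}})\le32q^2\phi_r^3\,\delta_r.$$

Average over $r$, and separate the cases $\phi_r\le M$ and $\phi_r>M$. This bounds the contribution by $O(q^3KM^3/\sqrt t)+(1+2K)/M^2$. Take $M=t^{1/10}$. ∎

## D Assignment by Votes

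Fix $T,U,I$, and set

$$B_0=|T|\ln(8q^2)+|I|\ln(2q),\qquad C_0=2q\ln(2q),\qquad\alpha=\frac{\gamma^2}{1536\,C_0\,(1+\ln(mn))}.\tag{7}$$

Note that $C_0$ and $\alpha$ do not depend on $T,U,I$. Call a bit $j\notin J$ *biased* in a view if $\mu_j\notin[1/4,3/4]$.

**Claim 13.** *Every view has at most $8B_0$ biased bits. It also has caps $(b_j)_{j\notin J}$, which are positive multiples of $1/N$, such that*

$$\sum_jb_j\le2qB_0+1\qquad\text{and}\qquad\sum_j(w_{ij}-b_j)_+\le C_0\quad\text{for all }i\notin I.$$

*Proof.* Let $I'$ be disjoint from $I$, and put $\mu'_j=P(z_j=1\mid\mathcal V,\ell_{I'})$. Given $\Gamma$ and $z$, every value of $(o,\ell_{I\cup I'})$ has probability at least $e^{-B_0}(2q)^{-|I'|}$. So, given $\mathcal V$ and $\ell_{I'}$, the unrevealed bits have density at most $e^{B_0}(2q)^{|I'|}$ with respect to the uniform distribution. Hence

$$\sum_j(\mu'_j-\tfrac12)^2\le\tfrac12\big(B_0+|I'|\ln(2q)\big).$$

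Taking $I'=\emptyset$ bounds the number of biased bits.

For $v\in I'$, Positivity and Jensen's inequality give

$$w_{vj}\le2q\,\mathrm{Var}_P(\mu_j(v,\ell_v)\mid\mathcal V)\le2q\,\mathbb E_P[(\mu'_j-\tfrac12)^2\mid\mathcal V].$$

Thus $b_j=\max_{v\in I'}w_{vj}$ satisfies $\sum_jb_j\le qB_0+|I'|C_0/2$.

Start with $I'=\emptyset$ and $b=0$. While some $i$ violates the second inequality of the claim, add it to $I'$. Each addition raises $\sum_jb_j$ by more than $C_0$. Therefore $|I'|C_0\le2qB_0$ throughout, and finally $\sum_jb_j\le2qB_0$. Rounding the caps up adds at most 1. ∎

Fix such caps for every view. Let $i\notin W\cup I$ satisfy (4). Starting from $\Gamma$, reveal the following items, one per *step*:

1. the outcomes $o_v$ and the labels $\ell_v$, $v\in I$, on $S$, all together;
2. the same data on $\overline S$;
3. the bits of $z$, one at a time, in uniformly random order.

Each step belongs to a side. If a step reveals $u$ after the past $\mathcal V$, define

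$$L=\ln\frac{P(\ell_i\mid\mathcal V,u)}{P(\ell_i\mid\mathcal V)}=\ln\frac{P(u\mid\mathcal V,\ell_i)}{P(u\mid\mathcal V)}.$$

By Positivity, $|L|\le\ln(2q)$. The *value* of the step is $L$ for the first two steps and for a biased bit. For an unbiased bit $j$, the value is

$$6\min(d_j,b_j),\qquad\text{where }d_j=(\mu_j(i,\ell_i)-\mu_j)^2.$$

The *vote* for a side is the expected total value of its steps under $R_i$. Finally, put $\zeta(i)=\sqrt{e_1(i)/2}+\sum_{v\in I}e_3(v,i)$.

**Claim 14.** *Suppose $\mathrm{KL}(R_i\|Q)\le K$ on $(\Gamma,z,o,\ell_{I\cup i})$.*

- *(Soundness) The vote for the side opposite to $i$ is at most $18K$.*
- *(Completeness) If also $H_{R_i}(\ell_i\mid\Gamma)\ge40K$, $|\psi_i|\le2\alpha$ and $\zeta(i)\le\gamma^2/(3072m)$, then the vote for the side of $i$ is at least $20K$.*

*Proof.* Expectations are under $R_i$ unless marked otherwise. For each step put

$$a=\mathrm{KL}\big(R_i(u\mid\mathcal V,\ell_i)\,\|\,P(u\mid\mathcal V,\ell_i)\big),\qquad a'=\mathrm{KL}\big(R_i(u\mid\mathcal V,\ell_i)\,\|\,P(u\mid\mathcal V)\big).$$

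Then $\mathbb E[L\mid\mathcal V,\ell_i]=a'-a$. By the chain rule and Claim 10, $\mathbb E\sum a\le K$.

*Soundness.* At a step on the opposite side, Independence gives $Q(u\mid\mathcal V,\ell_i)=Q(u\mid\mathcal V)$. Therefore

$$\begin{aligned}
\mathbb E\,a'&=\mathbb E\ln\frac{R_i(u\mid\mathcal V,\ell_i)}{Q(u\mid\mathcal V,\ell_i)}+\mathbb E\ln\frac{Q(u\mid\mathcal V)}{P(u\mid\mathcal V)}\\
&\le\mathbb E\ln\frac{R_i(u\mid\mathcal V,\ell_i)}{Q(u\mid\mathcal V,\ell_i)}+\mathbb E\ln\frac{R_i(u\mid\mathcal V)}{P(u\mid\mathcal V)}.
\end{aligned}$$

The last two terms are nonnegative terms of chain rules for $\mathrm{KL}(R_i\|Q)$ and $\mathrm{KL}(R_i\|P)$. So $\mathbb E\sum a'\le2K$ over these steps.

Pinsker's inequality gives $d_j\le a+a'$. Thus every step has conditional expected value at most $6(a+a')$, and the vote is at most $18K$.

*Completeness.* The terms $L$ telescope. On $\mathcal B_i$ we have $P(\ell_i\mid\Gamma,z,o,\ell_I)\ge1/2$, so

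$$\mathbb E\sum L\ge-\ln2+\mathbb E\ln\frac1{P(\ell_i\mid\Gamma)}\ge40K-\ln2.$$

For an unbiased bit,

$$\mathbb E[L\mid\mathcal V,\ell_i]\le a+\ln\mathbb E_P[e^L\mid\mathcal V,\ell_i]=a+\ln\Big(1+\frac{d_j}{\mu_j(1-\mu_j)}\Big)\le a+6d_j.$$

The two votes therefore add up to at least

$$39K-\ln2-6\,\mathbb E\sum_j(d_j-b_j)_+.\tag{8}$$

Consider first the bits that do not belong to $i$. In any view, Claim 13 bounds their total excess $\sum_j(d_j-b_j)_+$ by $\min(w_i,C_0)\le C_0\min(1,w_i)$. By (5), (6) and (7), their contribution to the last term of (8) is at most

$$6H_N\cdot128\gamma^{-2}C_0\,|\psi_i|\le1.$$

Now consider the $m$ bits of $i$. In the definition of $P$, replace $\rho_v$ by $\rho_v^{-i}$ for $v\in I\setminus W$. Then replace $P_{z,o}$ by $P^{-i}\otimes\mathrm{unif}$. This moves the law of $(\Gamma,z,o,\ell_{I\cup i})$ by at most $\zeta(i)$ in total variation. It makes $z_i$ uniform and independent of the rest.

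Hence $\mathbb E_P|\mu_j-\frac12|$ and $\mathbb E_P|\mu_j(i,\ell_i)-\frac12|$ are both at most $2\zeta(i)$. It follows that $\mathbb E_Pd_j\le4\zeta(i)$. By (5), these bits contribute at most $6\cdot128\gamma^{-2}\cdot4m\zeta(i)\le1$.

Subtracting the opposite vote from (8) leaves at least $21K-3\ge20K$. ∎

## E Proof of Proposition 6

**The correct guesses.** Fix $\pi$. Call $i\notin W\cup I$ *typical* if

$$e_1(i)\le\frac{\gamma^2}{512},\qquad e_2(i)\le q^{-1/4},\qquad\sum_{v\in I\cup i}e_2(v)\le\frac{\gamma^2}{128\ln(2q)},\qquad\zeta(i)\le\frac{\gamma^2}{3072m},\qquad\psi_i^\times\le\frac{\alpha\beta}4.$$

Call it *atypical* otherwise. First choose $t$ so that the bound in Claim 12 is at most $\alpha\beta^2/16$. Then choose $\xi$ so that Claim 12 applies and so that, by Claim 8 and Markov's inequality, the first four conditions fail with total probability at most $\beta/4$. Both $t$ and $1/\xi$ are small.

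By averaging, there are fixed small sets $T,U,I$ for which the atypical vertices have $\pi$-mass at most $\beta/2$. Take $X,Y$ from Claim 7 for $W=T\cup U$. Line 1 of Algorithm 2 guesses all these sets and their sides with probability $e^{-\mathrm{small}}$.

**Computing with $P$.** A sample from $P$ takes time $e^{\mathrm{small}}$. All the conditional probabilities that we need are ratios of quantities $P(o,\ell_{I'}\mid\Gamma,z_{J'})$ with $I'$ small, or of their marginals. Each such quantity is at least $e^{-\mathrm{small}}$. It is also the average, over the uniform unrevealed bits, of a number in $[0,1]$ computable in time $e^{\mathrm{small}}$.

Sampling therefore computes all the ratios, and the values of $\Phi$, to any accuracy $e^{-\mathrm{small}}$ in time $e^{\mathrm{small}}$, with high probability. Caps are at least $1/N$, so these errors are negligible below.

**Samples from $R$.** Line 3 draws a small number of independent samples from $P$, each with its own $J$. By Claim 9 they all lie in $\mathcal E$ with probability $e^{-\mathrm{small}}$. Conditioned on this, they are independent samples from $R$.

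Estimate $\psi_i$ by its empirical average. By Hoeffding's inequality and a union bound, with high probability the total mass and the opposite-side mass are both correct to within $\alpha\beta/4$, for every $i$.

**Estimating the votes.** Suppose (4) holds for $i$. By (6), the vote for a side $S'$ equals $\mathbb E_{R,J}[1_{\mathcal B_i}\Psi]/R(\mathcal B_i)$, where

$$\Psi=(\text{value of the initial step on }S')+H_N\sum_{j\notin J,\ j\text{ on }S'}(\text{value of revealing }j\text{ next}).$$

The algorithm can check whether $\mathcal B_i$ holds, and $R(\mathcal B_i)\ge\gamma^2/128$. By Claim 13, $|\Psi|$ is small. So a small number of samples determines all these votes to within $1/2$, with high probability.

It remains to evaluate $\Psi$ without knowing $S$. For each sample, guess the biased bits and their sides. For the unbiased bits, let $b$ be the sum of their caps. If $b>0$, then

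$$\sum_{j\text{ unbiased, on }S'}\min(d_j,b_j)=b\cdot\mathbb E_j\big[1[j\text{ on }S']\min(d_j/b_j,1)\big],$$

where $j$ is an unbiased bit drawn with probability $b_j/b$. This distribution does not depend on $i$, and $b$ is small.

By Hoeffding's inequality and a union bound, a single small multiset of bits approximates the right side for all $i$ and both sides, to any inverse-small accuracy. Guess this multiset, the sides and caps of its elements, and $b$. The guesses for all samples have small total length. When they are correct, all these votes are estimated to within 1.

**Correctness.** All the events above hold together with probability $e^{-\mathrm{small}}$. The assignments in line 2 are then correct by Claim 7. Let $i$ be a remaining typical vertex. Claim 9 gives (4), and Claim 10 gives the divergence bound assumed in Claim 14.

If line 5 returns a pointer for $i$, its leak is at most $(\alpha\beta/2)/\alpha=\beta/2$. Otherwise $|\psi_i|\le2\alpha$. By soundness, line 6 cannot assign $i$ to the wrong side. If $i$ is rich, Claim 11 and completeness show that line 6 assigns it to its own side.

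Thus every typical rich vertex receives a pointer, and the pointer of every typical vertex has leak at most $\beta/2$. The atypical vertices have $\pi$-mass at most $\beta/2$. Both conclusions of Proposition 6 follow. ∎
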